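# Repairing Decision-Making Programs Can Cost One Exponential per Hole

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fair repair can exist and still be out of reach. The DIGITS algorithm of Albarghouthi, D'Antoni and Drews repairs a loop-free linear program by changing its constants, and it converges quickly to any *robust* repair. We determine its worst-case rate of convergence to the optimum, with no robustness assumption, when the inputs are piecewise linear functions of Gaussians and the postcondition is a strict inequality. With $k\ge2$ holes, the number of samples needed for accuracy $\varepsilon$ is a tower of exactly $k$ exponentials in a power of $1/\varepsilon$. The lower bound holds for group fairness and a synthesizer that minimizes syntactic cost. The upper bound holds for every synthesizer, with a power that depends on the problem. The obstacle is not specific to DIGITS: we give a program with five constants that can be made fair, but only with a constant of more than $10^{475}$ digits. For linear classifiers with $k\ge5$ constants, possibly singular Gaussian mixtures and a worst-case synthesizer, the height of the tower is between $k-3$ and $k-1$.

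## 1 Introduction

A probabilistic repair of a program $P$ is a program that satisfies a property, such as group fairness, and changes as few of the decisions of $P$ as possible. Albarghouthi, D'Antoni and Drews [1] introduced this problem together with the algorithm DIGITS. The algorithm samples $n$ inputs, asks a synthesizer REPAIR for a program realizing each labeling of them, and returns the correct candidate that is closest to $P$.

Their convergence theorem concerns *$\alpha$-robust* repairs, those for which all repairs within distance $\alpha$ are correct. For a fixed repair model and confidence, DIGITS comes within $\varepsilon\le\alpha$ of such a repair after $O(\varepsilon^{-1}\log\varepsilon^{-1})$ samples. As they point out, an optimal repair is usually not robust and has to be approached through robust ones. The rate of convergence to the optimum therefore depends on how fast $\alpha$ shrinks along the way. Neither [1] nor its sequel [3] bounds this. We do so for preconditions built from Gaussians, the kind used in the example and benchmarks of [1]. Write $\exp_0(x)=x$ and $\exp_{j+1}(x)=e^{\exp_j(x)}$.

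**Technique: Chaining Gaussian Tails.** A Gaussian and the minimum of two suitably scaled Gaussians have tails whose ratio grows linearly. Two Gaussians with different means have tails whose ratio grows exponentially. We set these ratios against each other, so that a single fairness inequality forces each threshold of a program to exceed the exponential of the previous one.

**Theory: One Exponential per Hole.** We then show that nothing worse can happen. The Gaussian measure of a polyhedron involves only one layer of exponentials over a polynomially bounded class of functions. Adapting an argument of Wilkie [15], we deduce that $k$ holes can sustain at most $k$ exponential steps, however large the program and the precondition are.

**Contributions.** All results are for the Gaussian repair problems of Sect. 3.

- For every $k\ge2$, we construct a group fairness problem with $k$ holes on which DIGITS with syntactic cost minimization needs $\exp_k(\Omega(\varepsilon^{-2}))$ samples. Every $\varepsilon$-optimal repair, however it is found, has a constant of magnitude $\exp_{k-1}(\Omega(\varepsilon^{-2}))$ (Theorem 1).
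- For linear classifiers with $k\ge5$ constants, we prove a lower bound of $\exp_{k-3}(\Omega(1/\varepsilon))$ samples, using singular Gaussian mixtures and a worst-case synthesizer (Theorem 2).
- On every solvable problem with $k$ holes and for every synthesizer, $\exp_k(\varepsilon^{-C})$ samples suffice for small $\varepsilon$, where $C$ depends on the problem (Theorem 3).

## 2 Illustrative Example

We describe the problem behind the main lower bound. Throughout, $\varphi$ and $\Phi$ are the standard normal density and distribution function, and $Q=1-\Phi$.

**Example Program.** An applicant must pass a first test, and must then either have a referral or pass $k-1$ examinations:

```
fun hire(min, ref, u, x1, ..., xk)
  dec = (x1 < h1*u) and (ref or (x2 > h2 and ... and xk > hk))
  return dec
```

The holes are $h_1,\dots,h_k$. In the original program $P$ their values are $c_1=1$ and $c_i=-i$ for $i\ge2$.

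**Probabilistic Precondition.** Let $\mathsf{min}\sim\mathsf{Bernoulli}(1/2)$. Within each group, applicants fall into the following types. Here $Z,Z'$ are independent standard Gaussians, and $\mathsf{ref}$ is true only in the first row.

| Type | Share of minority | Share of majority | $(u,x_1)$ |
|---|---|---|---|
| referred | $0.4$ | $0.5$ | $(1,\,1+Z)$ |
| $1$ | $\frac1{50(k-1)}$ | $0$ | $(Z,\,Z+1)$ |
| $2$ | $0$ | $\frac1{2(k-1)}$ | $(0,\,-1)$ |
| $i=3,\dots,k$ | $0$ | $\frac1{2(k-1)}$ each | $(Z,\,Z+1)$ |
| ineligible | the rest | $0$ | $(0,\,1)$ |

Given the type, the scores $x_2,\dots,x_k$ are independent of each other and of $(u,x_1)$. They are standard Gaussians, with two exceptions:

- In type $i\ge2$, the score $x_i$ has the law of $\sqrt2\min(Z,Z')$.
- In type $i\ge3$, the score $x_{i-1}$ has the law of $Z+1$.

**Probabilistic Postcondition.** We use the *80% rule* from [1]:
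$$\mathbb P(\mathsf{dec}\mid\mathsf{min})\,/\,\mathbb P(\mathsf{dec}\mid\neg\mathsf{min})>0.8 .$$
For $k=5$, the ratio for $P$ is about $0.56$.

**Why Repairs Are Large.** A fair repair must accept type 1 much more often than any type $i\ge2$. For $i\ge3$, examination $i-1$ favors type $i$ by a factor of about $e^{h_{i-1}}$. Only examination $i$ works against this type, and only by a factor of about $h_i$. This forces $h_i>e^{h_{i-1}}$.

For $k=5$, there are fair repairs that change fewer than 6% of the decisions. But every fair repair has $h_2>7$, $h_3>1096$ and $h_4>10^{476}$, so the integer part of $h_5$ has more than $10^{475}$ digits.

## 3 The Gaussian Repair Problem

We now fix the setting, which specializes that of [1].

**Repair Model.** The program $P$ is loop-free, uses linear real arithmetic, and returns a Boolean. We replace $k$ of its constants, which may be coefficients, by holes. The repair model is $R=\{P_h\mid h\in\mathbb R^k\}$. It has finite VC dimension [5].

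**Preconditions.** The input is produced by a loop-free linear program from finitely many independent standard Gaussians. This covers constants, Bernoulli variables, minima, and finite mixtures of possibly singular Gaussians.

**Postconditions.** The postcondition has the form $e>c$. The expression $e$ is built by arithmetic operations from constants and terms $\mathbb P(B)$, where $B$ is a Boolean expression in linear arithmetic over the input and output. The postcondition is false if a denominator vanishes. Repairs that satisfy it are *correct*, and the problem is *solvable* if a correct repair exists.

**Optimality and Robustness.** Let $Er(P',P'')=\mathbb P(P'\ne P'')$, and let $\tau$ be the infimum of $Er(P,P_h)$ over correct repairs. A repair is *$\varepsilon$-optimal* if it is correct and $Er(P,P_h)\le\tau+\varepsilon$. It is *$\alpha$-robust* if every $P'\in R$ with $Er(P_h,P')\le\alpha$ is correct.

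**Synthesizers.** A function REPAIR maps labeled samples to a consistent member of $R$ whenever there is one. The implementation in [1] approximately minimizes the *syntactic cost* $\sum_i|h_i-c_i|/|c_i|$, where the $c_i$ are the original constants. We call REPAIR *frugal* if its answer always costs at most $2\kappa+1$, where $\kappa$ is the infimum of the costs of consistent repairs.

**Fact 1 ([1, Theorem 1]).** *Let $R$ have VC dimension $d$, and let $\hat P$ be $\alpha$-robust. For every REPAIR and $n\ge\frac1\alpha(4\log_2\frac2\delta+8d\log_2\frac{13}\alpha)$, with probability at least $1-\delta$ DIGITS enumerates a correct $P'$ with $Er(\hat P,P')\le\alpha$.*

## 4 Lower Bounds

We first analyze the example and then turn to linear classifiers. All proofs are in Appendix A.

### 4.1 A Tower of Height $k$

Write $\eta=h_1-1$.

**Lemma 1 (Correct repairs of hire).** *The problem of Sect. 2 has a correct repair for every $\eta\ne0$, and none for $\eta=0$. Every correct repair satisfies*
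$$h_2>7e^{1/(2\eta^2)},\qquad h_i>e^{h_{i-1}}\ \ (3\le i\le k),\qquad Er(P,P_h)\ge\tau+\tfrac18\min(|\eta|,1).$$

**Theorem 1 (Lower bound).** *Let $k\ge2$, $0<\varepsilon<1/8$ and $N=\exp_k\big(1/(128\varepsilon^2)\big)$. In the problem of Sect. 2:*

1. *Every correct repair has $h_k>\exp_{k-2}(7)$.*
2. *Every $\varepsilon$-optimal repair has $h_k>\ln N$ and is not $(1/N)$-robust.*
3. *With a frugal REPAIR and $n$ samples, DIGITS enumerates an $\varepsilon$-optimal repair with probability at most $n/N$.*

The problem has size polynomial in $k$. By part 1, no algorithm that prints its constants in positional notation can find correct repairs in time bounded by a tower of fixed height.

The dependence on $\varepsilon$ uses the fact that referred applicants occur in the exact proportion $0.8$. Part 1 needs no such coincidence. If referred applicants are made ineligible, its proof works for every fairness threshold $c\ge0.8$.

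### 4.2 Linear Classifiers

The SVM benchmarks of [1] compare an affine expression with zero. Even these programs, which make a single test, lose almost one exponential per constant. Call REPAIR *adversarial* if it returns an incorrect repair whenever one is consistent with the labels. Fact 1 covers such functions.

**Theorem 2 (Linear classifiers).** *For every $k\ge5$, there is a solvable problem in which $P$ is a linear classifier with $k$ constants, all of them holes, the precondition is a finite mixture of point masses and rank-one Gaussians with rational parameters, and the postcondition is the 80% rule. For some $c>0$ and all small $\varepsilon$, the following hold with $N=\exp_{k-3}(c/\varepsilon)$:*

1. *Every $\varepsilon$-optimal repair has two positive weights whose ratio exceeds $\ln N$, and is not $(1/N)$-robust.*
2. *With an adversarial REPAIR and $n$ samples, DIGITS enumerates an $\varepsilon$-optimal repair with probability at most $n/N$.*

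A single test cannot multiply tail probabilities as hire does. The construction obtains products from finite differences instead, using $2^{O(k)}$ mixture components.

## 5 A Matching Upper Bound

We now show that the height in Theorem 1 cannot be increased.

**Theorem 3 (Convergence without robustness).** *For every solvable Gaussian repair problem with $k\ge1$ holes, there is a $C$ such that the following hold for all small $\varepsilon$, with $N=\exp_k(\varepsilon^{-C})$:*

1. *Some $\varepsilon$-optimal repair is $(1/N)$-robust.*
2. *For every REPAIR, $0<\delta<1$ and $n\ge N\log_2(2/\delta)$, DIGITS returns an $\varepsilon$-optimal repair with probability at least $1-\delta$.*

*For a linear classifier with $k\ge2$ constants, all of them holes, $\exp_k$ can be replaced by $\exp_{k-1}$.*

The proof gives no effective bound on $C$ or on how small $\varepsilon$ must be. It uses basic o-minimality [13] and the structure $\mathbb R_{\mathcal G}$ of van den Dries and Speissegger. From now on, *definable* means definable in $\mathbb R_{\mathcal G}$ with real parameters.

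**Fact 2 ([14]; see also [9, Sect. 4] and [11]).** *The structure $\mathbb R_{\mathcal G}$ is an o-minimal, polynomially bounded expansion of the real field with field of exponents $\mathbb Q$. It defines all restricted analytic functions, and $(\mathbb R_{\mathcal G},\exp)$ is o-minimal. Moreover, let*
$$\Omega_p=\{z\in\mathbb C: |z|<2,\ |\arg z|<3\pi/4\}\cup\{z:|z|<2/(p+1)\}.$$
*If each $f_p$ is holomorphic on $\Omega_p^{\,l}$ and real at real points, and $\sup|f_p|$ decays geometrically in $p$, then $\sum_{p\ge0}f_p$ is definable on $[0,1]^l$.*

Let $\mathcal H$ be the field of germs at $+\infty$ of functions that can be defined in $(\mathbb R_{\mathcal G},\exp)$. It is an elementary extension of that structure. Let $\mathcal O$ be its ring of bounded germs.

**Fact 3 (Wilkie's inequality [12, 15]).** *If $E\subseteq\mathcal H$ is generated from $n$ germs by definable functions, then $\{\ln|x| : 0\ne x\in E\}$ is, modulo $\mathcal O$, a $\mathbb Q$-vector space of dimension at most $n$.*

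Theorem 3 follows from two lemmas. In both, $X$ is a semialgebraic set. The first lemma describes the probabilities in a postcondition.

**Lemma 2 (One layer of exponentials).** *Let $Z$ be a standard Gaussian vector. Consider an event that is a fixed function of the signs of finitely many affine forms in $Z$, whose coefficients are semialgebraic in $h\in X$. Its probability is a finite sum $\sum_j u_j(h)e^{q_j(h)}$, with $u_j$ definable and $q_j$ semialgebraic.*

The second lemma is a Łojasiewicz inequality whose height does not depend on the number of exponentials.

**Lemma 3 (One exponential per dimension).** *Let $\dim X=k$, and let $\rho,q_1,\dots,q_r$ be semialgebraic on $X$. Let $g(h)=G(h,e^{q_1(h)},\dots,e^{q_r(h)})$ with $G$ definable. Suppose that for every $t>0$, some $h\in X$ has $\rho(h)\le1/t$ and $g(h)>0$. Then there is a $C$ such that for all large $t$, some $h\in X$ has $\rho(h)\le1/t$ and $g(h)\ge1/\exp_k(t^C)$.*

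## 6 Related Work

**Probabilistic Repair.** Drews, Albarghouthi and D'Antoni [3] showed that DIGITS makes $O(n^{d+1})$ synthesis calls in VC dimension $d$. Like [1], they measure convergence against $\alpha$-robust programs for a given $\alpha$. We know of no earlier bound on how $\alpha$ depends on the accuracy. Methods that restructure the program, such as that of Zhang et al. [16], use a different repair model and are not subject to our lower bounds.

**Large Solutions.** On the Boolean cube, integer weights of magnitude $2^{\Theta(k\log k)}$ are sufficient, and sometimes necessary, for a linear classifier [6]. Khachiyan's semidefinite program forces doubly exponential solutions through a chain of squarings (see [10]). We borrow the idea of a chain. The work lies in extracting an exponential chain from one fairness inequality.

**Łojasiewicz Inequalities.** Bounds by towers are known for Pfaffian functions, with a height governed by the length of the Pfaffian chain [4]. Here that length would grow with the precondition, whereas Lemma 3 depends only on the number of holes. Its proof adapts the two main ideas of Wilkie's model completeness theorem [15]: passing to a solution of low rank, and applying the valuation inequality.

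**Gaussian Integrals.** Koyama [8] gives differential systems for Gaussian measures of polyhedra. Kaiser and Ruppert [7] prove definability with parameters in dimension one, and asymptotic expansions for a fixed set in higher dimensions. Lemma 2 needs control that is uniform as a polyhedron degenerates. Its proof uses a form of Schläfli's classical dissection into orthoschemes, and Chen's composition rule for iterated integrals [2].

## A Proofs

**Proof of Lemma 1.** Put
$$\beta(x)=Q(x-1)/Q(x),\qquad \gamma(x)=Q(x/\sqrt2)^2/Q(x).$$
Since $\varphi(s-1)=e^{s-1/2}\varphi(s)$, we have $\beta(x)\ge e^{x-1/2}$.

For $x\ge0$, let $S$ be an exponential variable of rate $1+x$. The Mills ratio is
$$M(x)=\frac{Q(x)}{\varphi(x)}=\int_0^\infty e^{-xs-s^2/2}\,ds=\frac{\mathbb E\,e^{S-S^2/2}}{1+x}.$$
The numerator is at most $\sqrt e$, and it is at least $1$ by Jensen's inequality. As $\gamma(x)=M(x/\sqrt2)^2/(\sqrt{2\pi}M(x))$, we get $\gamma(x)\to0$ as $x\to\infty$, and $\gamma(x)\ge1/(5(1+x))$. For $x<0$ we have $\gamma(x)\ge1/4$. So $\gamma(x)\ge1/(5(1+x^+))$ for all $x$, where $x^+=\max(x,0)$.

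Let $p_i$ be the probability that $P_h$ accepts an applicant of type $i$. Then
$$\mathbb P(\mathsf{dec}\mid\mathsf{min})=0.4\,\Phi(\eta)+\frac{p_1}{50(k-1)},\qquad
\mathbb P(\mathsf{dec}\mid\neg\mathsf{min})=0.5\,\Phi(\eta)+\frac{p_2+\dots+p_k}{2(k-1)}.$$
Hence $P_h$ is correct iff $p_1>20(p_2+\dots+p_k)$. Types $1,3,\dots,k$ pass the first test iff $\eta Z>1$, so $\eta=0$ is never correct. Dividing by $p_1$, a repair with $\eta\ne0$ is correct iff
$$\frac{\gamma(h_2)}{Q(1/|\eta|)}+\sum_{i=3}^k\beta(h_{i-1})\gamma(h_i)<\frac1{20}.\tag{1}$$
Since $\gamma\to0$, we can satisfy (1) by choosing $h_2,\dots,h_k$ large, in this order.

Conversely, assume (1). The bound $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$ gives $1+h_2^+>8e^{1/(2\eta^2)}$. The other terms give $1+h_i^+>4e^{h_{i-1}-1/2}>2e^{h_{i-1}}$. The claimed bounds on $h_2,\dots,h_k$ follow in turn.

It remains to estimate the distance. Let $\tau_0$ be the probability that an applicant has a numbered type and is accepted by $P$. For a correct $P_h$, the corresponding probability is at most $\frac12(\frac1{50}+\frac1{40})p_1\le p_1/40$. Referred applicants have total mass $0.45$. Therefore
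$$\Big|Er(P,P_h)-\tau_0-0.45\big(\Phi(|\eta|)-\tfrac12\big)\Big|\le\frac{Q(1/|\eta|)}{40}\le\frac{\min(|\eta|,1)}{80}.$$
By concavity, $\Phi(|\eta|)-\frac12\ge\frac13\min(|\eta|,1)$. So $Er(P,P_h)\ge\tau_0+\frac18\min(|\eta|,1)$. Letting $\eta\to0$ shows that $\tau=\tau_0$. ∎

**Proof of Theorem 1.** Part 1 is immediate from Lemma 1.

Let $s=1/(128\varepsilon^2)>1/2$ and $T=\exp_{k-1}(s)=\ln N$. If $P_h$ is $\varepsilon$-optimal, Lemma 1 gives $|\eta|\le8\varepsilon<1$. Every correct repair with this $\eta$ has
$$h_k>\exp_{k-2}(7e^s)>2T+4k.\tag{2}$$
The last inequality holds for $k=2$ because $5e^s>8$. It follows for larger $k$ by induction, since $e^{2T+4k}>2e^T+4(k+1)$.

By (2), replacing $h_k$ by $T$ gives an incorrect repair. It differs from $P_h$ only when $x_k>T$. In every type, this event has probability at most $\frac12e^{-T^2/2}\le e^{-T}=1/N$. This proves part 2.

With probability at least $1-n/N$, all samples have $x_k\le T$. Suppose that a call to REPAIR on some of these samples returns an $\varepsilon$-optimal $P_h$. The filling $(h_1,c_2,\dots,c_{k-1},T)$ labels the samples in the same way, since both programs reject every sample without a referral. It costs at most $2+T/k$. By (2), $P_h$ costs more than $(2T+5k)/k=2(2+T/k)+1$, which contradicts frugality. ∎

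**Proof of Theorem 2.** Let $m=k-3$. The classifier accepts when
$$o+b\,x_b+s\,x_s+h_1x_1+\dots+h_mx_m>0 .$$
The original program has $b=h_2=1$ and all other constants zero. Let $e_b,e_s,e_1,\dots,e_m$ be the unit vectors of the feature space.

*Guards.* For a large integer $A_0$, chosen last, the *guards* are the conditions
$$o>0,\quad o\le h_1,\quad o+h_i\le h_{i+1}\ (i<m),\quad o+2h_m\le s,\quad o+A_0s\le b .$$
Each says that a particular integer point is accepted or rejected. When they hold, we scale so that $s=1$. Then $0<h_1<\dots<h_m<1/2$ and $A:=b-o\ge A_0$.

*Tail components.* For an integer combination $v$ of $e_1,\dots,e_m$ and $a\in\{0,\pm e_i\}$, the input $-e_b+v+Z(e_s+a)$ is a rank-one Gaussian. Under the guards, it is accepted with probability $Q((A-v\cdot h)/\sigma)$, where $\sigma=1+a\cdot h$.

Let $S=h_1+\dots+h_m$ and $H\in\{0,S\}$. For a list $g=(g_1,\dots,g_l)$ whose entries are among the $h_i$, consider the following integer combination of acceptance probabilities:
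$$\Delta(g;H,\sigma)=\sum_{I\subseteq[l]}(-1)^{l-|I|}\,Q\Big(\frac{A-H-\sum_{i\in I}g_i}{\sigma}\Big).$$
By the mean value theorem,
$$\Delta(g;H,\sigma)=g_1\cdots g_l\,\sigma^{-l}\psi_l(\xi/\sigma)\quad\text{for some }\xi\in\Big[A-H-\textstyle\sum_i g_i,\ A-H\Big].\tag{3}$$
Here $\psi_l=(-1)^lQ^{(l)}$. For large $x$, it is positive, decreasing and asymptotic to $x^{l-1}\varphi(x)$. Define:

- $G=\Delta(h;0,1)$.
- $L_1=\Delta(h;S,1-h_1)$.
- $L_i=\Delta(g;S,1+h_i)$ for $2\le i<m$, where $g$ is $h$ with $h_{i+1}$ replaced by $h_i$.
- $L_m=\Delta(g;S,1+h_m)$, where $g$ is $h$ followed by a second copy of $h_m$.

Let $\kappa=\frac12(2/3)^{2m+1}$, fix an integer $K\ge e^6/\kappa$, and put
$$F=G-K(L_1+\dots+L_m)-K'\cdot(\text{number of violated guards}).$$
Read as a combination of acceptance probabilities, $F$ is defined for all classifiers. Choose the integer $K'$ so large that $F>0$ implies all the guards.

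*The precondition.* Write $F=f_0+\sum_jf_jp_j$, where $p_j$ is the acceptance probability of the tail component or guard point $D_j$. Let $D_*$ be the law of $e_1+Ze_2$. The two groups are equally likely and have the following mixture weights.

| | $D_j$ | $D_*$ | $e_b$ | $-e_b$ |
|---|---|---|---|---|
| minority | $\lambda\max(f_j,0)$ | $0.8\lambda$ | $0.4+\lambda f_0$ | the rest |
| majority | $1.25\lambda\max(-f_j,0)$ | $\lambda$ | $0.5$ | the rest |

Choose a rational $\lambda>0$ so small that these are distributions, each of $\pm e_b$ has overall mass above $0.3$, and everything else has mass below $0.1$. This choice does not depend on $A_0$.

For a classifier that agrees with $P$ on $\pm e_b$,
$$\mathbb P(\mathsf{dec}\mid\mathsf{min})-0.8\,\mathbb P(\mathsf{dec}\mid\neg\mathsf{min})=\lambda F.$$
The guards imply this agreement. So classifiers with $F>0$ are correct and within $0.1$ of $P$. Every other correct classifier is at distance above $0.3$.

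*$F>0$ is attainable.* Fix $y_i>0$ with $y_{i+1}\ge2y_i$. Set $h_i=y_i/A^2$, $o=h_1$, $s=1$ and $b=A+o$, and let $A\to\infty$. The guards eventually hold, and (3) gives
$$L_1/G\to e^{-y_1},\qquad L_i/G\to\frac{y_i}{y_{i+1}}e^{y_i}\ \ (2\le i<m),\qquad L_m/G\to0 .$$
Choosing $y_1,\dots,y_m$ and $A$ large in this order, we obtain $F>0$ with $r:=h_1/h_2$ as small as we like.

*$F>0$ forces a tower.* Let $B=A-S$ and $Y_i=B^2h_i/2$. In (3), we have $\xi\ge B$ for $G$ and $\xi\le B$ for each $L_i$. For large $A_0$, all these quantities are positive, and
$$\sigma^{-l}\psi_l(B/\sigma)/\psi_m(B)\ge\kappa B^{l-m}e^{B^2(1-\sigma^{-2})/2}\qquad(l\in\{m,m+1\},\ \tfrac12\le\sigma\le\tfrac32).$$
For $0<x\le\frac12$, we have $1-(1+x)^{-2}\ge x$ and $1-(1-x)^{-2}\ge-6x$. Thus
$$\frac{L_1}G\ge\kappa e^{-6Y_1},\qquad\frac{L_i}G\ge\kappa\frac{Y_i}{Y_{i+1}}e^{Y_i}\ \ (2\le i<m),\qquad\frac{L_m}G\ge\kappa\frac{2Y_m}{B}e^{Y_m}.$$
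If $F>0$, each ratio is below $1/K$. Hence $Y_1>1$, then $Y_{i+1}>e^{Y_i}$ for $2\le i<m$, and finally $B>e^{Y_m}$. Since $Y_2=Y_1/r$,
$$A>\exp_{m-1}(1/r).\tag{4}$$

*Distance.* All classifiers with $F>0$ agree with each other on the guard points and on $\pm e_b$. For large $A_0$, they accept a tail input only if its $Z$ exceeds $A/2$. On $D_*$, which has mass $0.9\lambda$, they disagree with $P$ with probability $\Phi((o+h_1)/h_2)-\frac12\in[r/3,r]$. So, for a constant $\tau_0$,
$$\tau_0+0.3\lambda r-Q(A/2)\le Er\le\tau_0+0.9\lambda r+Q(A/2).$$
For large $A_0$, we have $Q(A/2)\le\lambda/(10A)\le\lambda r/10$ by (4). Therefore $\tau=\tau_0$. For small $\varepsilon$, every $\varepsilon$-optimal repair has $F>0$ and $1/r\ge c/\varepsilon$, where $c=\lambda/5$.

Let $T=\exp_{m-1}(c/\varepsilon)=\ln N$, and take $\varepsilon$ so small that $T\ge\max(A_0,8)$. By (4), an $\varepsilon$-optimal repair has $b/s>T$. Lower $b$ until $A=T$. The guards still hold but (4) fails, so the new classifier is incorrect. The two classifiers differ only on tail inputs with $Z>T/2$, which have probability at most $e^{-T^2/8}\le1/N$. This proves part 1.

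With probability at least $1-n/N$, no sample is such an input. Then every $\varepsilon$-optimal repair labels the samples as some incorrect repair does, and an adversarial REPAIR never returns it. ∎

**Proof of Lemma 2.** For a list $d=(d_1,\dots,d_l)$ of positive reals and $a,b\in[0,\infty]$, define
$$I_a^b(\emptyset)=1,\qquad I_a^b(d)=\int_a^b d_1\varphi(d_1s)\,I_s^b(d_2,\dots,d_l)\,ds .$$
We use two identities. The first is Chen's rule, which follows by induction, differentiating in $s$ and comparing at $s=0$:
$$I_s^\infty(d)=\sum_{i=0}^lI_s^0(d_{\le i})\,I_0^\infty(d_{>i}).\tag{5}$$
The second comes from rescaling. For a list $d'$ of length $n$, both $I_0^s(d')$ and $I_s^0(d')$ have the form
$$\text{const}\cdot s^n\prod_id_i'\int_\Sigma e^{-\kappa s^2/2}\,d\sigma,\qquad\kappa=\sum_i(d_i'\sigma_i)^2,\tag{6}$$
where $\Sigma\subseteq[0,1]^n$ is a simplex.

*Step 1: $I_0^\infty(d)$ is definable.* We use induction on $l$. The function is invariant under scaling of $d$, so suppose that the largest entry is $d_j=1$. Then
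$$I_0^\infty(d)=\int_0^\infty I_0^s(d_{<j})\,\varphi(s)\,I_s^\infty(d_{>j})\,ds .$$
Apply (5) and (6) and integrate over $s$. Each resulting term is a product of a shorter $I_0^\infty$, a monomial, and an integral $\iint(1+\kappa+\kappa')^{-(n+1)/2}\,d\sigma\,d\sigma'$ over two simplices. This integral is analytic in $d$ on all of $\mathbb R^l$, and is needed only on $[0,1]^l$.

*Step 2: $U(d)=e^{|d|^2/2}I_1^\infty(d)$ is bounded and definable.* Boundedness follows from $0\le I_1^\infty(d)\le\prod_iQ(d_i)$.

Let $L=32l$. For some $\theta\in\{1,L^{-1},\dots,L^{-l}\}$, no $d_i^2$ lies in $[\theta/L,\theta)$. Let $j$ be the last index with $d_j^2\ge\theta$, or $0$ if there is none. There are finitely many cases $(\theta,j)$, and we fix one. For $i>j$, write $d_i=x_i\sqrt{\theta/L}$ with $0<x_i<1$. If $j=0$, then (5), (6) and Step 1 finish the case.

Otherwise, expand the inner integral $I_{s_j}^\infty(d_{>j})$ by (5) and (6). Up to definable factors, each term of $U$ is $\int_\Sigma J\,d\sigma$, where $\kappa$ involves only entries $d_i$ with $i>j$ and
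$$J=\int_{1\le s_1\le\dots\le s_j}s_j^n\,e^{-\kappa s_j^2/2}\exp\Big(-\tfrac12\sum_{i\le j}d_i^2(s_i^2-1)\Big)\,ds .$$
Substitute $\zeta_i=(s_i^2-s_{i-1}^2)/2$, with $s_0=1$. Then $ds=\prod_is_i^{-1}d\zeta$. For independent standard Gaussians $Y_i$, we have $s_i^{-1}=\mathbb E\,e^{-Y_i^2(\zeta_1+\dots+\zeta_i)}$. If $n$ is odd, cancel $s_j^{-1}$ against $s_j^n$ and set $Y_j=0$ instead. The remaining even power of $s_j$ is obtained by differentiating in $\kappa$. Put
$$D_i=d_i^2+\dots+d_j^2,\qquad W_i=Y_i^2+\dots+Y_j^2,\qquad z_i=\theta/D_i\in(0,1].$$
The integral over $\zeta_i\ge0$ contributes $(D_i+W_i+\kappa)^{-1}$, so
$$J=\mathbb E\,(-2\partial_\kappa)^{\lfloor n/2\rfloor}\Big[e^{-\kappa/2}\prod_{i\le j}\frac{z_i}{\theta+z_iW_i+z_i\kappa}\Big].$$

Let $f_p(z,x)$ be the part of $\int_\Sigma J\,d\sigma$ that comes from the event $p\le8|Y|^2/\theta<p+1$. On this event, $|\theta+z_iW_i|\ge\theta/\sqrt2$ for all $z_i\in\Omega_p$. In the sector this holds because $W_i\ge0$, and in the disc it holds because $|z_iW_i|<\theta/4$. For complex $|\kappa|<\theta/4$, the denominators therefore have modulus at least $\theta/5$.

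Complex $|x_i|<2$ gives $|\kappa|<\theta/8$. By Cauchy's estimates, $f_p$ is holomorphic on $\Omega_p^{\,l}$ and bounded by a constant times $\mathbb P(|Y|^2\ge\theta p/8)$. This decays geometrically in $p$, so Fact 2 applies.

*Step 3: polyhedra.* Partition $X$ into semialgebraic pieces on which the arrangement of the affine forms has a fixed combinatorial type. On each piece, the event is a fixed union of full-dimensional cells, up to a null set. It suffices to treat one closed cell $A$.

For a face $F$ of $A$, let $o_F$ be the projection of the origin onto its affine hull. Let $\Gamma_F(s)$ be the standard Gaussian measure of $s(F-o_F)$ in its linear span. For a facet $F'$ of $F$, let $d_{FF'}$ be the distance from $o_F$ to the affine hull of $F'$, counted positive when $o_F$ is on the side of $F$. Differentiating the measure of a polyhedron with moving facets gives
$$\Gamma_F'(s)=\sum_{F'}d_{FF'}\,\varphi(s\,d_{FF'})\,\Gamma_{F'}(s).$$
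Suppose first that no $d_{FF'}$ vanishes. Then $\Gamma_F(\infty)$ is $1$ if all $d_{FF'}$ are positive, and $0$ otherwise. Integrating from infinity and iterating,
$$\Gamma_A(1)=\sum_{A=F_0\supset\dots\supset F_l}\pm\,\Gamma_{F_l}(\infty)\,U(d)\,e^{-|d|^2/2},\qquad d_i=|d_{F_{i-1}F_i}|.$$
The sum is over chains of successive facets of all lengths $l\ge0$, and the coefficients are determined by the signs of the distances. The distances are semialgebraic in $h$, so this has the required form.

In general, translate $A$ by $(\lambda,\lambda^2,\lambda^3,\dots)$. Each $d_{FF'}$ becomes a nonconstant polynomial in $\lambda$, so it has a fixed nonzero sign for small $\lambda>0$. Let $\lambda\to0^+$ in the formula. The exponents tend to their original values. Since $U$ is bounded and definable, the coefficient of each exponential has a limit, and this limit is definable in $h$. ∎

**Proof of Lemma 3.** Let $t\in\mathcal H$ be the germ of the identity. A *solution* is a tuple $w=(h,y)$ over $\mathcal H$ with
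$$h\in X,\qquad\rho(h)\le1/t,\qquad G(h,y)>0,\qquad y_i=e^{q_i(h)}\ \ (i\le r).$$
Solutions exist because $\mathcal H$ is an elementary extension. It suffices to find one with $1/G(w)\le\exp_k(t^C)$, since an inequality between germs holds for all large real $t$.

Call a set *$t$-definable* if it is defined in the language of $\mathbb R_{\mathcal G}$ using real parameters and $t$. The *rank* of $w$ is the least dimension of a $t$-definable set that contains $w$. Choose a solution $w$ of least rank $d$. Let $\Lambda$ be the $\mathbb Q$-span of the germs $q_i(h)$, and let $s$ be its dimension modulo $\mathcal O$.

*Step 1: $d\le s$.* Suppose that $d>s$, and let $q_1(h),\dots,q_s(h)$ be a basis modulo $\mathcal O$. For $i>s$, there are rationals $a_{ij}$ and an integer $M$ such that $w$ satisfies
$$\Big|q_i-\sum_{j\le s}a_{ij}q_j\Big|\le M,\qquad y_i=\exp\Big(q_i-\sum_{j\le s}a_{ij}q_j\Big)\prod_{j\le s}y_j^{a_{ij}}.$$
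These conditions use only a restricted exponential. Together with $y>0$ and the first three conditions on a solution, they describe a $t$-definable set. Any point of this set is a solution if it is a zero of $\Psi=(\ln y_j-q_j)_{j\le s}$.

Inside this set, choose a $t$-definable $C^1$ cell of dimension $d$ that contains $w$ and on which the $q_j$ are $C^1$. Identify it with $\mathcal H^d$ by a $t$-definable diffeomorphism. The Jacobian $D\Psi$ is $t$-definable, because differentiation removes the logarithms.

For $c\in\mathcal H^d$, let $N_c$ be the set of $x$ such that $x-c$ lies in the row space of $D\Psi(x)$. The set of all such pairs $(x,c)$ has dimension at most $d+s<2d$. So the points $c$ with $\dim N_c=d$ form a set of dimension below $d$. Such a set cannot contain $\mathbb Q^d$. Fix $c\in\mathbb Q^d$ with $\dim N_c<d$.

Let $w'$ be a zero of $\Psi$ nearest to $c$. It exists, and ordinary calculus applies to it, by transfer from $\mathbb R$. If the matrix rank of $D\Psi$ is constant near $w'$, then the zero set is locally a manifold with tangent space $\ker D\Psi(w')$, and hence $w'\in N_c$. Otherwise, $w'$ lies in the set where the matrix rank is not locally constant, which is also $t$-definable of dimension below $d$. In either case $w'$ is a solution of rank below $d$, a contradiction.

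*Step 2: logarithms lie close to $\Lambda$.* Let $E$ be generated from $t$ and $w$ by definable functions. It is generated by $d+1\le s+1$ germs. By Fact 3, the space $V$ of logarithms of positive elements of $E$ has dimension at most $s+1$ modulo $\mathcal O$. It contains $\Lambda$, and $\Lambda\subseteq E$.

Among the elements of $E$ that tend to $+\infty$, choose $z$ such that $\ln z$ has the least order of growth. This is possible because unbounded germs of different orders are linearly independent modulo $\mathcal O$. If $\ln z=p+O(1)$ with $p\in\Lambda$, then $p\in E$ would contradict this choice. So $\Lambda$ and $\ln z$ span $V$ modulo $\mathcal O$. Also $\ln z=O(\ln t)$. Therefore
$$\text{for every positive }x\in E\text{, there is }p\in\Lambda\text{ with }\ln x=p+O(\ln t).\tag{7}$$

*Step 3: descent.* Put $x_0=1/G(w)\in E$. As long as $x_j$ exceeds every power of $t$, use (7) to choose $x_{j+1}\in\Lambda$ with $x_{j+1}\sim\ln x_j$. The germs $x_1,x_2,\dots$ tend to infinity, and each outgrows all powers of the next. So they are algebraically independent over $\mathbb R$. They are also algebraic over $\mathbb R(h)$, which has transcendence degree at most $\dim X=k$.

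The descent therefore stops at some $j\le k$, with $x_j\le t^n$ for some $n$. Since $x_i\le e^{2x_{i+1}}$, downward induction gives $4x_i\le\exp_{j-i}(t^{n+1})$. In particular, $x_0\le\exp_k(t^{n+1})$. ∎

**Proof of Theorem 3.** Let $X=\mathbb R^k$. For a linear classifier, positive scaling does not change the program, so we may instead take $X$ to be the unit sphere together with the origin. This set has dimension $k-1$.

Compose $P_h$ with the program that generates the input from a Gaussian vector $Z$. The output, and each event in the postcondition, is a fixed function of the signs of finitely many affine forms in $Z$. Their coefficients are polynomials in $h$.

*The objective.* Normalize each nonzero form so that its coefficient vector has length one. Let $\nu(h)$ list all these vectors, so that $\nu$ is bounded and semialgebraic. A normalized form $\ell$ satisfies $\mathbb P(|\ell(Z)|\le a)=O(a)$, with an absolute constant. If the coefficient vectors of $\ell$ and $\ell'$ are at distance $b$, Chebyshev's inequality shows that their signs differ with probability $O(a+b^2/a^2)$. Taking $a=b^{2/3}$ gives
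$$Er(P_h,P_{h'})\le C_1|\nu(h)-\nu(h')|^{2/3}.$$
This also holds when a form vanishes for exactly one of $h,h'$, because then $|\nu(h)-\nu(h')|\ge1$.

Take correct repairs whose distances from $P$ tend to $\tau$, and pass to a subsequence along which $\nu$ converges to some $\nu^*$. Put $\rho(h)=|\nu(h)-\nu^*|$. By the triangle inequality,
$$Er(P,P_h)\le\tau+C_1\rho(h)^{2/3}\qquad\text{for all }h\in X.$$

*The margin.* Let $p(h)$ be the vector of probabilities in the postcondition. The vectors that satisfy the postcondition form an open semialgebraic set. Let $g(h)$ be the $\ell_\infty$ distance from $p(h)$ to its complement, capped at $1$. Then $P_h$ is correct iff $g(h)>0$. In that case it is $(g(h)/2)$-robust, because $\|p(h)-p(h')\|_\infty\le Er(P_h,P_{h'})$. By Lemma 2, $g$ has the form required in Lemma 3, and the subsequence above verifies the hypothesis of that lemma.

Apply Lemma 3 with $t=(2C_1/\varepsilon)^{3/2}$. For some $C_2$ and all small $\varepsilon$, we obtain an $(\varepsilon/2)$-optimal repair that is $\alpha$-robust, where
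$$\alpha=1/\exp_{\dim X}(\varepsilon^{-C_2})\le\varepsilon/2 .$$
This proves part 1.

By Fact 1, after $O(\alpha^{-2}\log(2/\delta))$ samples, DIGITS enumerates a correct program within $\alpha$ of this repair with probability at least $1-\delta$. Its output is at least as close to $P$ as that program, so it is $\varepsilon$-optimal. Taking $C$ sufficiently larger than $C_2$ proves part 2. ∎
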